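# The smoothed complexity of a modified barrier method for convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of multiplier updates made by the modified barrier function method, with a fixed barrier parameter $k$, on a convex program whose $m$ right-hand sides are independent random variables with densities at most $\phi$. The primal solution set and a dual level set are assumed nonempty and bounded; no smoothness, curvature or nondegeneracy is required. Let $L$ bound that level set and the parameters of the method. If the multipliers are kept above a small floor, then with probability at least $1-p$ the unaveraged primal iterates are feasible and optimal to within $1/L$ after $O(\ln L+m\phi\ln(2m)\ln^2L/(kp))$ updates. The subproblems need only be solved to a fixed tolerance, a power of $1/L$. The second term of the bound is sharp up to the factor $\ln(2m)$. Without the floor, for fixed $m,\phi,p$ and $k\le\phi/8$, the number of updates needed for dual accuracy $1/L$ on the worst program is $(\ln L)^{\Theta(m)}$.

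## Introduction

This paper concerns the speed of the modified barrier method for linear and convex programming. The method, due to Polyak [1], attaches a shifted logarithmic barrier and a positive weight to each constraint. It minimizes the resulting function, rescales the weights according to the slacks just obtained, and repeats. The weights estimate the Lagrange multipliers, and the barrier parameter $k$ need never change.

Polyak proved linear convergence for nondegenerate problems when $k$ exceeds a threshold determined by the data. Jensen and Polyak [2] removed both restrictions. For every fixed $k>0$, they proved convergence in value and asymptotic feasibility of certain averages of the primal iterates. They ended with three concerns. The unaveraged iterates might oscillate, the method calls for exact minimization, and its observed performance is much better than their analysis explains.

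Powell [3] established convergence of the primal sequence for linear programs. For convex programs, the method was identified with an entropy-like proximal method on the dual [4–6]. This gives convergence of the multipliers and sublinear bounds on the dual error. The linear rates in this literature require special structure and involve condition measures of the data. For the related Bregman multiplier methods, Eckstein [7] gives an approximation criterion with summable errors, Yan and He [8] give rates for averaged iterates, and Laude [9] studies proximal versions. In the worst case one cannot expect much more: an example below, with two variables, needs order $1/(k\epsilon)$ updates to reach accuracy $\epsilon$.

Smoothed analysis, introduced by Spielman and Teng [10], asks whether such examples survive a small random perturbation. We use the bounded-density model of Beier and Vöcking [11] and perturb only the right-hand sides. It is known that almost all perturbations of suitable kinds produce nondegenerate problems [12, 13], but those results give no iteration count. Probabilistic bounds for first-order methods have been obtained by randomizing the constraint or payoff matrix [14, 15], and Cortild and Cartis [16] obtain smoothed bounds by perturbing the function to be minimized. Bach, Black, Huiberts and Kafer [17] perturb the bounds and right-hand sides of a linear program, as solvers do. They obtain a bound for the simplex method that depends polynomially on the mean width of the feasible region.

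We obtain a bound that addresses all three concerns in [2], for a method that differs from theirs by rounding very small multipliers up to a fixed floor. Under boundedness assumptions like theirs, and for any fixed $k$, accuracy $1/L$ is reached with probability at least $1-p$ after

$$O\!\left(\ln L+\frac{m\phi\,\ln(2m)\,\ln^2L}{kp}\right)$$

updates. No averaging is used, and the subproblems are solved inexactly. The number of variables of the convex program does not appear, nor does any Lipschitz constant, curvature bound or matrix condition number. The size of the dual solutions enters only through $\ln L$. The quadratic method of multipliers with a fixed penalty admits no such logarithmic dependence. We also show that the dependence on $\phi$, $k$, $p$ and $L$ in the second term is exact, and that the dependence on $m$ is exact up to $\ln(2m)$.

The floor matters. For the original method we prove a bound on the dual error that is polylogarithmic in $L$, but with an exponent proportional to $m$. When $k\le\phi/8$, such an exponent is necessary. Thus rounding the multipliers can shorten a run exponentially. On the other hand, once $k$ exceeds an explicit threshold of order $m\phi\ln(2m)\ln L/p$, the original method reaches dual accuracy $1/L$ in $O(\ln L)$ updates.

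Several ingredients are borrowed. Conditioning on all but one random coefficient is the device behind the isolation lemma [18] and its use in [11]. Our descent inequality is a five-point inequality in the sense of Csiszár and Tusnády [19]. Keeping multiplicative weights away from zero so that they can recover is familiar from online learning [20]. The main new step is a growth estimate for the dual function that holds at all scales of the multipliers between the floor and $L$, at a cost of one logarithm.

We present the argument first for linear programs, isolating the two properties that it uses. We then turn to convex programs, the method without a floor, and the lower bounds.

## Iteration bounds for linear programming problems

We use the self-dual formulation of [2]. Let $V$ be any subspace of $\mathbb R^m$, and let $b$ and $c$ be strictly positive vectors. With $X=b+V^\perp$ and $U_+=(c+V)\cap\mathbb R^m_+$, the programs are

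$$\text{(P)}\quad \min\{c^Tx: x\in X,\ x\ge0\},\qquad \text{(D)}\quad\min\{b^Tw: w\in U_+\}. \tag{1}$$

Let $v$ be the optimal value of (P). So that the notation will also serve in the next section, we write $f_0(x)=c^Tx$ for the objective and $g(x)=x$ for the vector of slacks. We put $q(w)=b^Tw$ on $U_+$ and $q(w)=\infty$ elsewhere. The modified barrier function is

$$F(x,u;k)=f_0(x)-\frac1k\sum_{i=1}^m u_i\ln[1+kg_i(x)], \tag{2}$$

with value $\infty$ if some $g_i(x)\le-1/k$.

Throughout, $b_1,\dots,b_m$ are independent random variables with densities bounded by $\phi$. For example, each may be uniform on an interval of length $1/\phi$. All other data are fixed. We choose $k>0$, a failure probability $p\in(0,1)$, and a number

$$L\ge\max\{100,\ m,\ k,\ 1/k,\ \phi,\ 1/p\}. \tag{3}$$

The target accuracy is $1/L$. We set

$$\eta=L^{-4},\qquad \tau=L^{-50},\qquad \Lambda=\ln(eL/\eta)=1+5\ln L .$$

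The exponents are chosen for convenience. The letter $C$ denotes absolute constants, and $w\vee\eta$ is the vector with components $\max\{w_i,\eta\}$.

**Algorithm 1** The modified barrier method with floor $\eta$ and tolerance $\tau$ consists of the following steps.

1. *Initialization:* Set $s=0$ and choose $u^0\in[1/L,L]^m$.
2. *Primal update:* Find $x^{s+1}\in X$ with
$$F(x^{s+1},u^s;k)\le\min_{x\in X}F(x,u^s;k)+\tau .$$
3. *Dual update:* With arbitrary rounding factors $\rho_i^s\in[1,1+\tau]$, set
$$u_i^{s+1}=\rho_i^s\max\left\{\eta,\ \frac{u_i^s}{1+kg_i(x^{s+1})}\right\},\qquad i=1,\dots,m .$$
4. *Iteration:* Increase $s$ by one and return to step 2.

Replacing $\eta$ and $\tau$ by zero in these steps gives the method of [2], which we call the *original method*.

A small example shows why a perturbation is needed. Let $m=2$, let $V$ be spanned by $(1,-1)$, and take $c=u^0=(1,1)$. Suppose that $\beta=b_2-b_1$ satisfies $0<k\beta\le1/2$. The original method keeps $u_1^s+u_2^s=2$, which gives $x_1^s=-\beta u_2^s/2$ and $x_2^s=\beta u_1^s/2$. Each update multiplies $u_2/u_1$ by

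$$\frac{1+kx_1^s}{1+kx_2^s}\ge1-k\beta .$$

Hence $u_2^s\ge2/3$ and $x_1^s\le-\beta/3$ for $1\le s\le1/(2k\beta)$. A floor has no effect during these updates. The slowness comes from near degeneracy, and $|b_2-b_1|\le t$ has probability at most $2\phi t$. The following theorem shows that slow instances are rare for every subspace.

**Theorem 1** *Assume (3), and assume that almost surely $b>0$ and $(b^Tc+1)/\min_i b_i\le L$. With probability at least $1-p$, every run of Algorithm 1 on (1) has the following properties for all*

$$s\ \ge\ C\left(\ln L+\frac{m\phi\,\ln(2m)\,\ln^2L}{kp}\right). \tag{4}$$

1. *$g_i(x^s)\ge-1/L$ for every $i$.*
2. *$f_0(x^s)\le v+1/L$.*
3. *There is a $\hat w$ with $q(\hat w)\le\min q+1/L$ and $\|u^s-\hat w\|_1\le1/L$.*

The proof uses only two properties of the programs.

**Property 1** We have $q(w)=q_0(w)+b^Tw$, where $q_0$ is a closed proper convex function that does not depend on $b$ and is infinite outside $\mathbb R^m_+$. The function $q$ attains its minimum $q^*$, and $q(w)\le q^*+1$ implies $\|w\|_1\le L$.

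For (1), $q_0$ is the indicator function of $U_+$, and the bound follows from $q^*\le b^Tc$.

**Property 2** For each $u>0$, the function $F(\cdot,u;k)$ has a minimizer $x$ over $X$. With $g=g(x)$ and $w_i=u_i/(1+kg_i)$, the value $q(w)$ is finite and

$$q(w')\ge q(w)+g^T(w'-w)\qquad\text{for all }w', \tag{5}$$

$$f_0(x')-f_0(x)\ge w^T[g(x')-g]\qquad\text{for all }x'\in X. \tag{6}$$

We call $(x,g,w)$ an *exact step* from $u$. For (1), the minimizer exists because $c>0$, and stationarity gives $c-w\in V$. Orthogonality of $V$ and $V^\perp$ then gives equality in (6), and in (5) for $w'\in U_+$.

We measure distances between multipliers by

$$d(a,t)=a\ln\frac at-a+t,\qquad D(a,u)=\sum_i d(a_i,u_i),\qquad h(a,t)=(\sqrt a-\sqrt t)^2,$$

with $d(0,t)=t$. For $a,t>0$ and $z=\sqrt{t/a}$, we have $d(a,t)=a[(z-1)^2+2(z-1-\ln z)]$ and $0\le z-1-\ln z\le(z-1)^2/z$. Therefore $h\le d$ always, and

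$$\begin{aligned}&d(a,t)\le5h(a,t)&&\text{if }t\ge a/4,\\ &d(a,t)\le a\ln(a/t)\ \text{ and }\ a\le4h(a,t)&&\text{if }0<t\le a/4.\end{aligned} \tag{7}$$

Since $|t-a|\le2\sqrt{a\,h(a,t)}+h(a,t)$, vectors $a$ and $u$ satisfy

$$\|u-a\|_1\le2\sqrt{\|a\|_1D(a,u)}+D(a,u),\qquad \|u\|_1\le2\|a\|_1+2D(a,u). \tag{8}$$

The theorem will follow from four propositions. The first identifies the point that the multipliers approach. Define

$$B(w)=D(w\vee\eta,\,w),\qquad J(w)=q(w)+\frac1kB(w),$$

with $B(w)=\infty$ unless $w>0$. The function $B$ is nonnegative, closed and convex, and $\partial B/\partial w_i=-\max\{0,\eta/w_i-1\}$.

**Proposition 1 [reference point]** *The function $J$ has a minimizer $\hat w>0$, and $q(\hat w)\le q^*+L^{-2}$. The vector $\hat u=\hat w\vee\eta$ lies in $[\eta,L]^m$ and satisfies $\|\hat u\|_1\le2L$.*

*Proof* By Property 2, $J$ is finite somewhere. By Property 1, $q$ has bounded level sets, and hence so does $J$. Thus a minimizer $\hat w$ exists.

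Let $u^*$ minimize $q$. At $\hat w$, the derivative of $q$ in the direction $u^*-\hat w$ is at most $q^*-q(\hat w)$. That of $B$ is

$$\sum_i\max\{0,\eta/\hat w_i-1\}(\hat w_i-u_i^*)\le m\eta .$$

Minimality gives $q(\hat w)\le q^*+m\eta/k\le q^*+L^{-2}$. Property 1 now gives $\|\hat w\|_1\le L$, and the bounds on $\hat u$ follow. ∎

The second proposition says that an exact step, followed by the floor, moves the multipliers toward $\hat u$. Its middle term will later control the slacks.

**Proposition 2 [descent]** *Let $(x,g,w)$ be an exact step from $u>0$. Put $\bar u=w\vee\eta$ and $y_i=\hat w_i(1+kg_i)$. Then*

$$k[J(w)-J(\hat w)]+D(\hat u,y)+D(\hat u,\bar u)\le D(\hat u,u). \tag{9}$$

*Proof* By (5),

$$k[q(w)-q(\hat w)]\le kg^T(w-\hat w)=\sum_i(u_i-w_i-y_i+\hat w_i).$$

The left side of (9) is therefore at most the sum over $i$ of

$$u_i-w_i-y_i+\hat w_i+d(\bar u_i,w_i)-d(\hat u_i,\hat w_i)+d(\hat u_i,y_i)+d(\hat u_i,\bar u_i).$$

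Since $y_i/\hat w_i=u_i/w_i$, this expression equals

$$d(\hat u_i,u_i)+(\bar u_i-\hat u_i)\ln(\bar u_i/w_i).$$

The last term vanishes unless $w_i<\eta$. In that case $\bar u_i=\eta\le\hat u_i$, and the term is nonpositive. ∎

Randomness enters only in the third proposition. The idea is that an optimal multiplier is a monotone function of its own right-hand side. Its logarithm can vary by at most $\Lambda$ in the range that concerns us, so it can seldom vary quickly. We begin with one variable.

**Lemma 1** *Let $\theta$ be a proper convex function with domain in $[0,\infty)$. There is a function $\kappa:\mathbb R\to[0,\infty]$ with the following properties.*

1. *For every $T>0$, the set $\{\beta:\kappa(\beta)>T\}$ has Lebesgue measure at most $2\Lambda/T$.*
2. *If $\kappa(\beta)<\infty$ and $\hat t\le L$ minimizes $\theta_\beta(t)=\theta(t)+\beta t$, then for every $t$ in the domain,*
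$$h(\hat t\vee\eta,\ t\vee\eta)\le\kappa(\beta)\,[\theta_\beta(t)-\theta_\beta(\hat t)].$$

*Proof* Consider the measure $dz/z$ on the part of $(\eta,eL)$ interior to the domain of $\theta$. Let $\mu$ be its image under $z\mapsto-\theta'_+(z)$, where $\theta'_+$ is the right derivative. The total mass of $\mu$ is at most $\Lambda$. Let $\kappa(\beta)$ be the supremum of $\mu(I)/|I|$ over bounded open intervals $I$ containing $\beta$.

The first assertion is the Hardy–Littlewood maximal inequality. Indeed, a compact subset of $\{\kappa>T\}$ is covered by finitely many intervals with $|I|<\mu(I)/T$, and these can be chosen to cover no point more than twice.

For the second, put $a=\hat t\vee\eta$, $t'=t\vee\eta$ and $\sigma(z)=\theta'_+(z)+\beta$. Let $z$ lie strictly between $\hat t$ and $t$. By convexity, $-\theta'_+$ maps all points strictly between $\hat t$ and $z$ into the closed interval with endpoints $\beta$ and $\beta-\sigma(z)$. The $\mu$-measure of that interval is at most $\kappa(\beta)|\sigma(z)|$. Hence

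$$\kappa(\beta)|\sigma(z)|\ge|\ln(\bar z/a)|,$$

where $\bar z$ is the point of $[\eta,eL]$ nearest to $z$.

We may assume $t'\ne a$. The interval between $a$ and $t'$ then lies in the interval between $\hat t$ and $t$, on which $\theta_\beta$ is monotone. So $\kappa(\beta)[\theta_\beta(t)-\theta_\beta(\hat t)]$ is at least the integral of $|\ln(\bar z/a)|$ between $a$ and $t'$.

If $t'<a$, this integral is $d(t',a)\ge h(a,t')$. If $t'>a$, we use $a\le L$ to obtain, for $z>a$,

$$\ln(\bar z/a)\ge\min\{1,\ln(z/a)\}\ge1-\sqrt{a/z}=\frac{\partial h}{\partial z}(a,z),$$

and integrate. ∎

**Proposition 3 [growth]** *Let $\Phi(w)=\Phi_0(w)+b^Tw$, where $\Phi_0$ is a fixed proper convex function with domain in $\mathbb R^m_+$. With probability at least $1-p$, there are numbers $K_i\ge0$ satisfying*

$$\sum_iK_i\le K:=\frac{2m\phi\Lambda\,(3+2\ln 2m)}{p} \tag{10}$$

*such that, whenever $a\in[0,L]^m$ minimizes $\Phi$,*

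$$h(a_i\vee\eta,\ w_i\vee\eta)\le K_i\,[\Phi(w)-\Phi(a)]$$

*for all $i$ and all $w$ in the domain.*

*Proof* Fix $i$ and condition on the $b_j$ with $j\ne i$. The function

$$\theta(t)=\inf\Big\{\Phi_0(w)+\sum_{j\ne i}b_jw_j:\ w_i=t\Big\}$$

is convex and does not depend on $b_i$. If it takes the value $-\infty$, then $\Phi$ has no minimizer, and we set $K_i=0$. Otherwise we set $K_i=\kappa(b_i)$, with $\kappa$ as constructed in Lemma 1. This is a Borel function of $b$, since each $\theta(t)$ is upper semicontinuous in $b$ and rational intervals suffice to define $\kappa$.

If $a$ minimizes $\Phi$, then $a_i$ minimizes $\theta(t)+b_it$ with value $\Phi(a)$. Also $\theta(w_i)+b_iw_i\le\Phi(w)$. The growth inequality thus follows from Lemma 1.

It remains to bound the sum, which we do by the standard truncation for weak-type estimates [21]. With $A=2\phi\Lambda$, Lemma 1 gives $\Pr(K_i>T)\le A/T$. Let $Y_i=K_i$ if $K/(2m)<K_i\le K$, and let $Y_i=0$ otherwise. Then

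$$\mathbb E\,Y_i\le A+\int_{K/(2m)}^{K}\frac AT\,dT=A(1+\ln2m).$$

If $\sum K_i>K$, then either some $K_i>K$ or $\sum Y_i>K/2$. By a union bound and Markov's inequality, this has probability at most $mA(3+2\ln2m)/K=p$. ∎

The last proposition shows that the floor also makes a fixed tolerance sufficient.

**Proposition 4 [inexact steps]** *Suppose that $D(\hat u,u^s)\le2L^2$. Let $(x,g,w)$ be an exact step from $u^s$, and put $\bar u=w\vee\eta$ and $r_i=[1+kg_i(x^{s+1})]/(1+kg_i)$. Then*

$$|\ln r_i|\le L^{-22},\qquad f_0(x^{s+1})\le f_0(x)+L^{-18},\qquad D(\hat u,u^{s+1})\le D(\hat u,\bar u)+L^{-18}.$$

*Proof* The stopping rule in step 2 reads

$$f_0(x^{s+1})-f_0(x)-\frac1k\sum_iu_i^s\ln r_i\le\tau. \tag{11}$$

By (6), $f_0(x^{s+1})-f_0(x)\ge k^{-1}\sum_iu_i^s(r_i-1)$. Thus $\sum_iu_i^s\,d(1,r_i)\le k\tau$. Since $u_i^s\ge\eta$, we have $(\sqrt{r_i}-1)^2\le L^{-45}$, and so $|\ln r_i|\le\frac12L^{-22}$. Step 3 then gives

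$$|\ln(u_i^{s+1}/\bar u_i)|\le|\ln r_i|+\tau\le L^{-22}.$$

By (8) and (9), both $\|u^s\|_1$ and $\|\bar u\|_1$ are at most $5L^2$. The bound on $f_0(x^{s+1})$ now follows from (11). Finally,

$$D(\hat u,u^{s+1})-D(\hat u,\bar u)\le L^{-22}\left(\|\hat u\|_1+2\|\bar u\|_1\right)\le L^{-18}.\qquad∎$$

**Proof of Theorem 1** Apply Proposition 3 to $\Phi=J$, and fix $b$ in the resulting event. The rest of the argument is deterministic. By (3), we have $\Lambda\le L/4$ and $3+2\ln2m\le L/7$, so that $K\le L^5/14$.

Let $w^{s+1}$ come from an exact step from $u^s$, and write

$$D_s=D(\hat u,u^s),\qquad G_{s+1}=J(w^{s+1})-J(\hat w).$$

The choice of $u^0$ gives $D_0\le4L\ln L+L^2\le2L^2$. For $\Delta\ge0$, define the nondecreasing function

$$\Omega(\Delta)=5K\Delta+\Lambda\sum_{i:\ \hat u_i\le4K_i\Delta}\hat u_i .$$

It satisfies $\Omega(\Delta)\le(5+4\Lambda)K\Delta\le L^6\Delta$.

We claim that $\bar u=w^{s+1}\vee\eta$ satisfies $D(\hat u,\bar u)\le\Omega(G_{s+1})$. Proposition 3 gives $h(\hat u_i,\bar u_i)\le K_iG_{s+1}$. By (7), an index with $\bar u_i\ge\hat u_i/4$ contributes at most $5K_iG_{s+1}$. Any other index has $\hat u_i\le4K_iG_{s+1}$, and because of the floor it contributes at most $\hat u_i\ln(L/\eta)\le\Lambda\hat u_i$. This proves the claim.

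Put $\delta=L^{-18}$. Whenever $D_s\le2L^2$, Propositions 2 and 4 now give

$$D_{s+1}\le\min\{D_s-kG_{s+1},\ \Omega(G_{s+1})\}+\delta. \tag{12}$$

Let $\Delta_j=2^jL^{-16}$, so that $k\Delta_0\ge2\delta$. If $G_{s+1}\ge\Delta_0$, then (12) gives $D_{s+1}\le D_s$. If $G_{s+1}\le\Delta_0$, it gives $D_{s+1}\le L^{-9}$. By induction, (12) holds for all $s$, and

$$D_{s+1}\le\max\{D_s,L^{-9}\}. \tag{13}$$

Next we count updates. Let $N$ be the least integer with $\Delta_N\ge2L^3$; then $N\le6\Lambda$. Let $s_j$ be the first $s\ge1$ with $G_s\le\Delta_j$. By (9), $G_1\le D_0/k\le2L^3$, so $s_N=1$.

For $1\le j\le N$, we have $D_{s_j}\le\Omega(\Delta_j)+\delta$. Each update with index strictly between $s_j$ and $s_{j-1}$ lowers $D_s$ by at least $k\Delta_j/2-\delta\ge k\Delta_j/4$. Hence

$$s_{j-1}-s_j\le2+\frac{4\,\Omega(\Delta_j)}{k\Delta_j}.$$

For each $i$, the sum of $\hat u_i/\Delta_j$ over those $j$ with $\hat u_i\le4K_i\Delta_j$ is a geometric series bounded by $8K_i$. Consequently,

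$$s_0\le1+2N+\frac4k(5KN+8\Lambda K)\le1+12\Lambda+\frac{152\Lambda K}{k}.$$

By (10), $s_0+1$ is at most the right side of (4). By (12) and (13), $D_s\le L^{-9}$ for all $s\ge s_0$.

Finally, fix $s\ge s_0$ and use the notation of Proposition 2 with $u=u^s$. Each of $D(\hat u,u^s)$, $D(\hat u,y)$ and $D(\hat u,\bar u)$ is at most $L^{-9}$. Since $\hat u_i\ge\eta$, we have $\sqrt{y_i/\hat u_i}\ge1-L^{-5/2}$, and therefore

$$1+kg_i=\frac{y_i}{\hat w_i}\ge\frac{y_i}{\hat u_i}\ge1-2L^{-5/2}.$$

Proposition 4 gives $1+kg_i(x^{s+1})\ge1-L^{-2}$, which proves the first assertion.

By (8), both $u^s$ and $\bar u$ are within $\ell_1$-distance $3L^{-4}$ of $\hat u$. Taking $x'$ optimal in (6), we obtain

$$f_0(x)-v\le w^Tg=\frac1k\sum_i(u_i^s-w_i)\le\frac{6L^{-4}+m\eta}{k}\le2L^{-2}.$$

With Proposition 4, this proves the second assertion. The third follows from Proposition 1 and the bound $\|u^s-\hat w\|_1\le3L^{-4}+m\eta$. ∎

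## Convex programming problems

Let $X\subseteq\mathbb R^n$ be a fixed nonempty closed convex set. Let $f_0$ be convex and $f_1,\dots,f_m$ concave, all real-valued on $\mathbb R^n$ and not necessarily differentiable. We consider

$$v=\min\{f_0(x):\ x\in X,\ \ g_i(x):=f_i(x)+b_i\ge0,\ \ i=1,\dots,m\}. \tag{14}$$

The Lagrangian dual, written as a minimization over $w\ge0$, has the objective

$$q(w)=\sup_{x\in X}\,[w^Tg(x)-f_0(x)],$$

and we set $q=\infty$ outside $\mathbb R^m_+$. Formula (2) and Algorithm 1 apply as they stand. We make the following boundedness assumption.

**Assumption A** Almost surely, the solution set of (14) is nonempty and bounded, $q$ attains a finite minimum $q^*$, and $q(w)\le q^*+1$ implies $\|w\|_1\le L$.

The conditions on $q$ follow from Slater's condition. If $\bar x\in X$ has $g(\bar x)>0$, then $q$ attains the minimum $-v$ [22, Theorem 28.2]. Since $q(w)\ge w^Tg(\bar x)-f_0(\bar x)$, it suffices that

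$$L\ge\frac{f_0(\bar x)-v+1}{\min_ig_i(\bar x)}. \tag{15}$$

Our main result is the following.

**Theorem 2** *Under (3) and Assumption A, with probability at least $1-p$, every run of Algorithm 1 on (14) satisfies all three conclusions of Theorem 1 for every $s$ satisfying (4).*

For the original method we have the following bounds on the dual error.

**Theorem 3** *Assume (3) and Assumption A. Apply the original method to (14) from any $u^0\in[1/L,L]^m$, and put $G_s=q(u^s)-q^*$. Each of the following statements holds with probability at least $1-p$.*

1. *With $K$ as in (10), $G_{s+1}\le(2K/k)\,G_s+2L^{-2}$ for all $s\ge1$. In particular, if $k\ge4K$, then $G_s\le1/L$ for all $s\ge C\ln L$.*
2. *With no further condition on $k$, $G_s\le1/L$ for all*
$$s\ge\left[m\left(1+\frac{\phi}{kp}\right)\ln L\right]^{Cm}.$$

The next theorem shows that Theorem 2 is nearly exact, and that the exponent in Theorem 3 must grow linearly with $m$.

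**Theorem 4** *Assume (3), and let $b$ be uniform on $[0,1/\phi]^m$. For each statement below, there are a differentiable program (14) satisfying Assumption A and a starting point in $[1/L,L]^m$ for which it holds.*

1. *Suppose that $p\le1/2$ and that $L$ is sufficiently large in terms of $m,k,\phi,p$. With probability greater than $p$, Algorithm 1, run without minimization or rounding errors, has $\min_ig_i(x^s)<-1/L$ whenever*
$$1\le s\le\frac{m\phi\ln^2L}{16kp}.$$
2. *Suppose that $k\le\phi/8$ and $\sqrt L>2(1+\phi)(4\phi/k)^m$. For every $b\in[0,1/\phi]^m$, the original method has $q(u^s)-q^*>1/L$ and $\min_ig_i(x^s)\le-1/\phi$ whenever*
$$1\le s\le\left\lfloor\frac{\phi\ln L}{16km}\right\rfloor^{m}.$$

For instance, take $\phi=1$, $k=1/8$, $p=1/2$ and $L=e^{10m}$ in the second statement. Each of the first $5^m$ iterates of the original method violates a constraint by at least $1$. On the same program and from the same start, Algorithm 1 reaches accuracy $e^{-10m}$ in $O(m^3\ln 2m)$ updates with probability at least $1/2$.

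To carry the preceding section over to (14), we need one more proposition. Its content is standard; we include a proof because we have not assumed differentiability.

**Proposition 5 [exact steps]** *Under Assumption A, program (14) has Properties 1 and 2 almost surely.*

*Proof* The function $q_0(w)=\sup_{x\in X}[\sum_iw_if_i(x)-f_0(x)]$, restricted to $w\ge0$, is closed and convex and does not depend on $b$. This gives Property 1.

Fix $u>0$ and an optimal solution $x^*$. The restriction of $F(\cdot,u;k)$ to $X$ is closed, convex and finite at $x^*$. If it had an unbounded level set, it would be nonincreasing along some ray $x^*+tz$ in $X$ [22, Theorem 8.7]. On this ray each $g_i$ is concave and bounded below, hence nondecreasing, so the ray is feasible. The logarithms in (2) grow at most like $\ln t$. Therefore $f_0$ is bounded above by a sublinear function on the ray and, being convex, is nonincreasing. The whole ray is then optimal, contrary to Assumption A. Thus a minimizer $x$ exists.

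Let $g=g(x)$ and $x'\in X$. For small $t>0$, compare $F$ at $x+t(x'-x)$ and at $x$. Convexity of $f_0$ and concavity of the $g_i$ give

$$0\le t[f_0(x')-f_0(x)]-\frac1k\sum_iu_i\ln\left(1+\frac{tk[g_i(x')-g_i]}{1+kg_i}\right).$$

Dividing by $t$ and letting $t\to0$ proves (6). It follows that $q(w)=w^Tg-f_0(x)$. Since $q(w')\ge w'^Tg-f_0(x)$ for every $w'$, we also have (5). ∎

**Proof of Theorem 2** Propositions 1–4 and the proof of Theorem 1 use only Properties 1 and 2 and the existence of a primal optimal solution. By Proposition 5, they apply to (14). ∎

**Remark 1** The perturbation can be supplied by the user. Suppose that (14) with $b=0$ has a nonempty bounded solution set, value $v_0$, a Slater point $\bar x$ and a multiplier vector $u^\circ$. Draw $b$ uniformly from $[0,\sigma]^m$. The recession directions do not change, and $v_0-\sigma\|u^\circ\|_1\le v\le v_0$. Thus Assumption A holds if

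$$L\ge\frac{f_0(\bar x)-v_0+\sigma\|u^\circ\|_1+1}{\min_if_i(\bar x)}.$$

Theorem 2, with $\phi=1/\sigma$, then gives unaveraged iterates with $f_i(x^s)\ge-\sigma-1/L$ and $f_0(x^s)\le v_0+1/L$.

**Remark 2** The quadratic method of multipliers has no bound like (4). Minimize $Rx$ over $X=[-1,1]$ subject to $x+b\ge0$, where $R>1$ and $0\le b\le1/2$. Assumption A holds for $L\ge R+1$. The update $u^{s+1}=\max\{0,u^s-k(x^{s+1}+b)\}$ raises the multiplier by at most $k$, and $x^s=-1$ as long as $u^s<R$. From $u^0=1$, the violation is therefore at least $1/2$ for $1\le s<(R-1)/k$.

**Proof of Theorem 3** Let $u^*$ minimize $q$, and put $D_s=D(u^*,u^s)$. As before, $D_0\le2L^2$. Write $g=g(x^{s+1})$ and $y_i=u_i^*(1+kg_i)$. The calculation in Proposition 2, with $B=0$ and $\hat w=\hat u=u^*$, gives

$$kG_{s+1}+D(u^*,y)+D_{s+1}\le D_s. \tag{16}$$

In particular, $G_1\le2L^3$. As in [2], $G_s$ is nonincreasing, by (5) and the identity $g^T(u^s-u^{s+1})=k\sum_iu_i^{s+1}g_i^2$. Therefore

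$$G_r\le\frac{D_s}{k(r-s)}\qquad\text{for }r>s. \tag{17}$$

We apply Proposition 3 to $\Phi=q$. The number $\eta=L^{-4}$ now appears only in the analysis. On the resulting event, for $s\ge1$,

$$h(u_i^*,u_i^s)\le2h(u_i^*\vee\eta,\,u_i^s\vee\eta)+2\eta\le2K_iG_s+2\eta. \tag{18}$$

By (5) and the arithmetic–geometric mean inequality,

$$kG_{s+1}\le\sum_i\left(u_i^s+u_i^*-u_i^{s+1}-\frac{u_i^su_i^*}{u_i^{s+1}}\right)\le\sum_ih(u_i^*,u_i^s).$$

Together with (18), this proves the first statement.

For the second, replace $L$ by $10^4L$ before applying Proposition 3. This preserves the hypotheses, does not change the method, and ensures that $96\Lambda^2\le L$.

We first bound how far a multiplier can fall. By (8) and (16), $u_i^*(1+kg_i)\le5L^2$ at every update. Hence, if $u_i^*>0$ and $s\ge1$,

$$u_i^*\ln\frac{u_i^*}{u_i^s}\le(s+2)\,u_i^*\ln\frac{5L^2}{u_i^*}\le4s\Lambda\max\{u_i^*,4\eta\}.$$

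If $u_i^s<u_i^*/4$ and $u_i^*\ge4\eta$, then (7) and Proposition 3 give $u_i^*\le4KG_s$. Let $M_s$ be the largest $u_i^*$ not exceeding $4KG_s$, or zero if there is none. Using (7) and (18) for the indices with $u_i^s\ge u_i^*/4$, we obtain

$$D_s\le10KG_s+4ms\Lambda(M_s+4\eta). \tag{19}$$

Start at $s_1=\lceil\Lambda+60K\Lambda/k\rceil$. As long as $G_s>1/L$, we have $16m\Lambda^2\eta/k\le G_s/6$, and we advance from $s$ to a later index $r$ in one of two ways.

Suppose first that $M_s\le kG_s/(24m\Lambda^2)$. Take $r=s+\lceil s/\Lambda\rceil\le s(1+2/\Lambda)$. By (17) and (19),

$$G_r\le\frac{10K\Lambda}{ks}G_s+\frac{4m\Lambda^2}{k}(M_s+4\eta)\le\frac{G_s}2 .$$

This can happen at most $2\Lambda$ times, and these advances together multiply the index by at most $e^4$.

Otherwise, some $i$ satisfies

$$\frac{kG_s}{24m\Lambda^2}<u_i^*\le4KG_s. \tag{20}$$

By (19), $D_s\le sG_s(26m\Lambda K+k)$. Take $r=(1+A)s$, where

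$$A=\left\lceil\left(1+\frac{26m\Lambda K}{k}\right)\frac{96m\Lambda^2K}{k}\right\rceil .$$

Then (17) gives $4KG_r\le kG_s/(24m\Lambda^2)<u_i^*$. Since the dual error is nonincreasing, this $i$ never satisfies (20) again. There are thus at most $m$ advances of the second kind.

It follows that $G_s\le1/L$ for all $s\ge e^4s_1(1+A)^m$. By (10), this number has the required form. ∎

**Proof of Theorem 4** In both examples, $X=\mathbb R^m$ and $f_i(x)=x_i$.

For the first statement, take

$$f_0(x)=\frac1\lambda\sum_ie^{\lambda x_i},\qquad\lambda=\frac{m\phi\ln L}{4p},\qquad u_i^0=\frac1L .$$

The unique solution is $x=-b$. With $\bar x_i=1/\lambda$, condition (15) holds if $L\ge em+\lambda$, and hence for large $L$.

Each event $b_i\le(\ln L)/(2\lambda)$ has probability $2p/m$. At least one of them occurs with probability at least $1-e^{-2p}>p$. Fix such an $i$, and put $z_s=-b_i-(\ln u_i^s)/\lambda$. Then $z_0\ge2p/(m\phi)$.

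Stationarity in step 2 gives $e^{\lambda x_i^{s+1}}=u_i^s/[1+kg_i(x^{s+1})]$. Thus, while the floor is inactive, $z_{s+1}=-g_i(x^{s+1})$ and

$$\lambda z_s=\lambda z_{s+1}-\ln(1-kz_{s+1}).$$

This implies $0<z_{s+1}<z_s$. So $u_i^s$ increases, and its floor is never active. Moreover, either $z_{s+1}>1/(2k)$ or $z_{s+1}\ge z_s/(1+2k/\lambda)$. For large $L$, we conclude that

$$z_s\ge\min\{z_0,1/(2k)\}\,e^{-2ks/\lambda}>L^{-1/2}e^{-2ks/\lambda}.$$

Hence $z_s>1/L$ for $s\le(\lambda\ln L)/(4k)$, as claimed.

For the second statement, we arrange that each multiplier drives the next one down for as long as it is itself too small. Put

$$\sigma=\frac1\phi,\quad\alpha=k\sigma\le\frac18,\quad\ell=\frac{\ln L}{2m},\quad H=4+\frac{e^\ell-1}{\alpha},\quad a_j=(2H)^{1-j}.$$

On the box $0\le w\le a$, define

$$q_0(w)=\sigma\sum_{j=1}^m\left(\frac{w_j^2}2-3w_j\right)+\sigma\sum_{j=1}^{m-1}\max\left\{0,\ Hw_{j+1}+\frac{a_j}2-w_j\right\},$$

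and let $q_0=\infty$ elsewhere. Let $f_0$ be the conjugate of $q_0$. It is finite and differentiable, because $q_0$ is strictly convex with compact domain [22, Theorem 26.3]. The dual objective is $q(w)=q_0(w)+b^Tw$.

On the box, every partial derivative of the smooth part of $q$ lies in $[-3\sigma,-\sigma]$. The maxima are nonnegative and vanish at $w=a$. Hence $a$ minimizes $q$, and

$$q(w)-q^*\ge\sigma\sum_j(a_j-w_j). \tag{21}$$

It follows that $\nabla f_0(-b)=a>0$, so $-b$ is the unique primal solution. Since $\|a\|_1\le2$, Assumption A holds.

Start from $u^0=e^{-\ell}a/2$. Since $H\le2e^\ell/\alpha$, the hypothesis on $L$ gives

$$\frac{e^{-\ell}a_m}2\ge\frac{(\alpha/4)^m}{2\sqrt L}>\frac{1+\phi}L. \tag{22}$$

In particular, $u^0\in[1/L,L]^m$.

By (5), $g(x^s)$ is a subgradient of $q$ at $u^s>0$. Thus $g_j(x^s)\ge-4\sigma$ always, and one update raises $\ln u_j$ by at most $-\ln(1-4\alpha)\le8\alpha$. If $j>1$ and $u_{j-1}^s\le a_{j-1}/2$, then the maximum with index $j-1$ is strictly positive at $u^s$. In that case $g_j(x^s)\ge(H-4)\sigma$, so update $s$ lowers $\ln u_j$ by at least $\ell$.

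Let $P=\lfloor\ell/(8\alpha)\rfloor=\lfloor\phi\ln L/(16km)\rfloor$. We claim that $u_j^s\le a_j/2$ for $s\le P^j$. For $j=1$, this follows from $8\alpha P\le\ell$. If it holds for $j-1$, then $\ln u_j$ falls by at least $\ell P^{j-1}$ during the first $P^{j-1}$ updates. It can regain at most that amount during the next $P^j$ updates. This proves the claim.

For $1\le s\le P^m$, the claim together with (21) and (22) gives $q(u^s)-q^*\ge\sigma a_m/2>1/L$. For such an $s$, let $j$ be the first index with $u_j^s<a_j$. If $j>1$, then $u_{j-1}^s=a_{j-1}$, so the maximum with index $j-1$ vanishes near $u^s$. The maximum with index $j$, if there is one, contributes a nonpositive amount to component $j$ of a subgradient. The box contributes nothing to that component. Therefore $g_j(x^s)\le-\sigma$. ∎

## Concluding remarks

The floor has a simple meaning in the entropy formulation with which Jensen and Polyak close their paper. The original method minimizes

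$$q(w)+\frac1kD(u,w)$$

alternately in $w$ and in $u$. Apart from its errors, Algorithm 1 does the same with $u$ restricted to $u_i\ge\eta$, and eliminating $u$ leaves the function $J$. The right-hand sides still enter $J$ linearly, which is why Proposition 3 applies to it.

Jensen and Polyak associated primal oscillation with multipliers that decay at different rates. Theorem 4 shows the cost of unrestricted decay: a multiplier that will eventually be needed can sink so far that its recovery dominates the run, and these delays compound from one constraint to the next. Perturbing the right-hand sides does not remove this effect. With the floor, the delays add instead of multiplying. Conversely, the two-variable example shows that a floor does not remove near degeneracy. Theorem 2 needs both devices.

Our bounds count multiplier updates, not the work within a subproblem. They concern the perturbed program, and their dependence on the size of the perturbation is polynomial, as Theorem 4 shows it must be. They control the feasibility and value of each primal iterate, but do not assert that the iterates converge to one point. We do not know whether the factor $\ln(2m)$ in (4) can be removed, or where between $\phi/8$ and $4K$ the original method ceases to need exponentially many updates.
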